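# On the minimizers of the continuum t-SNE energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calder, Huang, Murray and Pickarski derived a continuum energy for t-SNE embeddings of $d$-dimensional data into $\mathbb R^m$. They showed that it has a minimizer when $d=m=1$ and none when $d>m$, and they asked about $d=m\ge2$. We answer this question. In the plane the infimum is minus the entropy of the data density $\rho$. It is attained if and only if $\rho=|f'|^2$ for an injective holomorphic function $f$, and then $f$ is the only minimizer up to similarities. For every other density, coming within $\delta$ of the infimum requires a normalized Lipschitz constant of order $\delta^{-1}\log\delta^{-1}$, and this is sharp. For $d=m\ge3$ the energy is unbounded below.

We also show that local minimization does not restore existence. For $p<\infty$, every local minimizer in $W^{1,p}$ is global when $d=m=2$, and there are none for any other $d\ge\max\{m,2\}$. In the plane, local minimizers in $W^{1,\infty}$ exist for nearly uniform densities, but an explicit density with sixteen clusters has no smooth one.

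## 1 Introduction

The t-SNE algorithm [17] draws a data set in a space of low dimension by minimizing an energy in which neighboring points attract and all points repel. Much of its theory concerns clusters [2, 16] or inputs on which the method fails [15]. Large data limits were obtained in [3] for dense similarity graphs and in [19] for a version with stronger attraction. Critical points of the discrete and nonlocal energies are studied through their symmetries in [13].

The closest work to ours is that of Calder, Huang, Murray and Pickarski [6], who found the limit of the rescaled t-SNE energy on sparse graphs. The limit is a functional of the embedding map $T:\Omega\subset\mathbb R^d\to\mathbb R^m$, with logarithmic growth in $DT$. They proved that it has an essentially unique Lipschitz minimizer when $d=m=1$, and that it is unbounded below on the cube when $d>m$. Their first open problem, (P1), asks whether a Sobolev minimizer exists when $d=m\ge2$, and whether it is unique. They also observe that gradient descent is not expected to reach a global minimizer, which raises the same questions for local minimizers. We know of no earlier answer to either.

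### 1.1 Outline and summary of contributions

When $m=2$, the energy of [6] is, up to a constant,
$$\mathcal E[T]=\int_\Omega\Big(\frac1{|\partial B_1|}\int_{\partial B_1}\log|DT(x)w|^2\,dS(w)\Big)\rho\,dx+\log\|\rho_Y\|_{L^2}^2 ,$$
where $\rho$ is the density of the data and $\rho_Y$ is the density of its image under $T$. For $d=m=2$ we prove the sharp lower bound
$$\mathcal E[T]\ge\int_\Omega\rho\log\rho\,dx$$
and determine the cases of equality (Theorems 3.2 and 3.4). In particular, a nonconstant density with an interior mode never admits a minimizer. When no minimizer exists, we find the exact order at which the gradients of near-minimizers blow up in each $L^p$ (Theorem 3.6). The main step is a compactness lemma showing that a nearly optimal map cannot mix the two orientations without tearing the domain. Together with Proposition 4.1, which treats $d=m\ge3$, these results settle (P1).

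Local minimizers are harder to test, because $\rho_Y$ depends on $T$ nonlocally and $T$ may be rough and far from injective. In Section 2 we show that under reparametrizations of a small ball, $\mathcal E$ behaves like an explicit local energy. This gives necessary conditions valid for all Sobolev maps. In Section 3 we use them to show that planar local minimizers in $W^{1,p}$, $p<\infty$, are global. The restriction on $p$ is necessary (Theorem 3.9), although even a much weaker notion of stability can fail for every map (Example 3.8). In Section 4 we rule out local minimizers in the remaining dimensions, and stable maps when $m\le3$ (Theorem 4.3).

All our results concern the continuum energy. We make no claim about minimizers for a finite sample.

## 2 Inner variations of the continuum energy

### 2.1 Definitions and assumptions

**Assumption 2.1.** Throughout, $d\ge\max\{m,2\}$ and the following hold.

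1. The set $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain, and $\rho$ is a Lipschitz probability density on $\Omega$ with $0<\rho_{\min}\le\rho\le\rho_{\max}$.
2. When $m=1$, the kernel $\eta(|z|)$ is a probability density on $\mathbb R^d$ with finite second moment, and the bandwidth $\sigma$ is continuous on $\Omega$ and lies between two positive constants.

We write $|A|$ for the operator norm and $\|A\|$ for the Frobenius norm. Set
$$\Phi(x,A)=\begin{cases}\displaystyle\frac1{|\partial B_1|}\int_{\partial B_1}\log|Aw|^2\,dS(w),&m\ge2,\\[2mm] \displaystyle\int_{\mathbb R^d}\eta(|z|)\log\big(1+\sigma(x)^2|Az|^2\big)\,dz,&m=1.\end{cases}$$
The energy is
$$\mathcal E[T]=\mathcal A[T]+\log Z[T],\qquad \mathcal A[T]=\int_\Omega\Phi(x,DT)\,\rho\,dx,$$
where
$$Z[T]=\int_{\mathbb R^m}\rho_Y^2\,dy\quad(m\le2),\qquad Z[T]=\iint\frac{\rho(x)\rho(x')}{|T(x)-T(x')|^2}\,dx\,dx'\quad(m\ge3).$$
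Up to additive constants, these are the energies selected in [6], denoted there by $\mathcal E[T;\Phi_1]$ for $m=1$ and $\mathcal E[T;\Phi_\infty]$ for $m\ge2$. For $m\ge2$ we have $Z[\lambda T]=\lambda^{-2}Z[T]$, and $\mathcal E$ is invariant under similarities of $\mathbb R^m$. For $m=1$ we have $Z[\lambda T]=\lambda^{-1}Z[T]$.

A map $T\in W^{1,1}(\Omega;\mathbb R^m)$ is *admissible* if $T_\#(\rho\,dx)$ has a density $\rho_Y\in L^2(\mathbb R^m)$ and $\mathcal A[T]$ is finite. In [6] maps are also required to be bounded. Our statements and proofs hold with or without that requirement.

**Lemma 2.2.** *Let $A\ne0$, let $e$ be a unit vector with $|Ae|=|A|$, and put $F(G)=\Phi(x,AG)$.*

1. *The function $\Phi$ is continuous where $A\neq0$, and everywhere if $m=1$. For invertible $G$,*
$$|\Phi(x',AG)-\Phi(x,A)|\le C+2\log\max\{|G|,|G^{-1}|\}.\tag{2.1}$$
2. *The function $F$ is $C^2$ on invertible matrices.*
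3. *At $s=0$, the first two derivatives of $F(I+s\,e\otimes e)$ are $2\mathbb E t$ and $2\mathbb E[t-2t^2]$. Here*
$$t=\frac{|A|^2(\xi\cdot e)^2}{|A\xi|^2}\quad(m\ge2),\qquad t=\frac{\sigma^2|A\xi|^2}{1+\sigma^2|A\xi|^2}\quad(m=1),$$
*and $\xi$ is standard Gaussian if $m\geq 2$ and has density $\eta(|z|)$ if $m=1$.*

*Proof.* Let $m\ge2$. From $|A||w\cdot e|\le|Aw|\le|A|$ we get $\Phi=\log|A|^2+O(1)$, which gives (2.1). Writing $\Phi$ in terms of singular values and using dominated convergence gives continuity. Up to a constant, $F(G)=\mathbb E\log|AG\xi|^2$. The Gaussian density of $G\xi$ is smooth in $G$, which gives part 2.

For $m=1$, the function $\Phi$ depends only on $\sigma|A|$, and (2.1) follows from $|\log(1+cv)-\log(1+v)|\le|\log c|$. Continuity and part 2 follow from dominated convergence and the moment assumption.

In both cases, $A^TAe=|A|^2e$ gives
$$F(I+s\,e\otimes e)-F(I)=\mathbb E\log\big(1+(2s+s^2)t\big).$$
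Since $0\le t\le1$, we can differentiate under the expectation. ∎

Suppose $\psi$ is a smooth diffeomorphism of $\Omega$ that equals the identity outside a compact set. If $T$ is admissible then so is $T\circ\psi$, by (2.1) and because its image density is at most $C_\psi\rho_Y$.

**Definition 2.3.** An admissible $T\in W^{1,p}$ is a *local minimizer in $W^{1,p}$* if it minimizes $\mathcal E$ among the admissible maps in some $W^{1,p}$ neighborhood of $T$. An admissible $T$ is *stable* if there is $\varepsilon\in(0,1)$ such that
$$\mathcal E[\lambda\,T\circ(\mathrm{id}+\varphi)]\ge\mathcal E[T]$$
whenever $|\lambda-1|<\varepsilon$, $\varphi\in C_c^\infty(\Omega;\mathbb R^d)$ and $\|D\varphi\|_\infty<\varepsilon$.

**Remark 2.4.** If $T\in C^1(\overline\Omega)$, these competitors converge to $T$ in $C^1$ as $\varepsilon\to0$. By density, they converge in $W^{1,p}$ if $T\in W^{1,p}$ and $p<\infty$. Hence local minimizers in $W^{1,p}$, $p<\infty$, are stable. So are local minimizers in $W^{1,\infty}$ that belong to $C^1(\overline\Omega)$.

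### 2.2 Localizing the energy

Fix an admissible $T$ and write $Z=Z[T]$. We define a symmetric probability measure $\Gamma$ on $\Omega\times\Omega$ that records which pairs contribute to $Z$. For $m\ge3$ let
$$d\Gamma=Z^{-1}|T(x)-T(x')|^{-2}\rho(x)\rho(x')\,dx\,dx'.$$
For $m\le2$, disintegrate $\rho\,dx=\int\mu_y\,\rho_Y(y)\,dy$ into probability measures $\mu_y$ on the fibers of $T$, and let
$$\Gamma=Z^{-1}\int\mu_y\otimes\mu_y\;\rho_Y(y)^2\,dy.$$

The marginal of $\Gamma$ has the form $U\rho\,dx$, where $U=Z^{-1}\rho_Y\circ T$ if $m\le2$. The restriction of $\Gamma$ to the diagonal therefore has a marginal $q\rho\,dx$, and
$$0\le q\le U,\qquad\int_\Omega U\rho\,dx=1,\qquad q=0\ \text{ if }m\ge3.\tag{2.2}$$
Let $\Gamma'$ be the part of $\Gamma$ off the diagonal. If $\psi$ pushes $\rho\,dx$ forward to $(1+\theta)\rho\,dx$, then $Z[T\circ\psi]/Z$ is the integral of $(1+\theta(x))(1+\theta(x'))$ against $\Gamma$. Thus
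$$\frac{Z[T\circ\psi]}{Z}=1+2\int\theta U\rho\,dx+\int\theta^2q\rho\,dx+\iint\theta(x)\theta(x')\,d\Gamma'.\tag{2.3}$$
For $\det G>0$, define the local energy
$$W_x(G)=\Phi\big(x,DT(x)G\big)+\frac{q(x)}{\det G}.$$

**Lemma 2.5 (Localization).** *There are radii $r_k\to0$ such that the following holds for almost every $x$. Let $\psi$ be any smooth diffeomorphism of $\mathbb R^d$ with $\psi-\mathrm{id}$ compactly supported in $B_1$, and define $\psi_r(x+rz)=x+r\psi(z)$. Then*
$$\lim_{k\to\infty}\frac{\mathcal E[T\circ\psi_{r_k}]-\mathcal E[T]}{r_k^d}=\rho(x)\int_{B_1}\big(W_x(D\psi)-W_x(I)\big)\,dz .$$

*Proof.* By Fubini's theorem,
$$\int_{\mathbb R^d}r^{-d}\,\Gamma'\big(B(x,r)^2\big)\,dx\le|B_1|\,\Gamma\big(\{0<|x'-x''|<2r\}\big)\to0\quad\text{as }r\to0.$$
So along some sequence $r=r_k$ the integrand tends to zero almost everywhere. Fix such an $x$ that is also a Lebesgue point of $DT$, $U$, $q$ and $g:=\Phi(\cdot,DT)$. If $m\ge2$ we may assume $DT(x)\ne0$, because $g$ is integrable.

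The attraction of $T\circ\psi_r$ on $B(x,r)$, divided by $r^d$, is
$$\int_{B_1}\Phi\big(x+rz,\,DT(x+r\psi(z))D\psi(z)\big)\,\rho(x+rz)\,dz .$$
The integrand converges in measure to $\rho(x)\Phi(x,DT(x)D\psi(z))$. By (2.1) it is bounded in absolute value by $C+C|g(x+r\psi(z))|$, which converges in $L^1(B_1)$. Hence the integrals converge. Subtracting the same limit for $\psi=\mathrm{id}$ gives the contribution of $\Phi$.

For the repulsion, let $\theta_r$ be the function in (2.3) associated with $\psi_r$. It vanishes outside $B(x,r)$, and $\theta_r(x+rz)$ converges uniformly to $\theta(z)=\det D(\psi^{-1})(z)-1$. A change of variables gives
$$\int_{B_1}\theta\,dz=0,\qquad\int_{B_1}\theta^2\,dz=\int_{B_1}\Big(\frac1{\det D\psi}-1\Big)dz .$$
By the choice of $x$, the first and third integrals in (2.3) are $o(r^d)$, and the second is $r^d\rho(x)q(x)\int\theta^2+o(r^d)$. Taking the logarithm completes the proof. ∎

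### 2.3 Necessary conditions

With Lemma 2.5 in hand, we can adapt the classical arguments behind the Weierstrass, quasiconvexity and Legendre–Hadamard conditions [8, 18]. At a point where $A=DT(x)\ne0$, we use $e$, $t$ and $F$ from Lemma 2.2 and put
$$H(v,\nu)=\frac{d^2}{ds^2}\Big|_{s=0}F(I+s\,v\otimes\nu).$$
For $0<\tau<\frac14$, fix a smooth nonincreasing function $\zeta_\tau$ that equals $1$ on $[0,1-2\tau]$, vanishes on $[1-\tau,\infty)$, and satisfies $|\zeta_\tau'|\le2/\tau$.

**Lemma 2.6.** *The following hold almost everywhere on $\{DT\ne0\}$.*

1. *If $T$ is a local minimizer in $W^{1,p}$ with $p<\infty$, then*
$$q\ge2\,\mathbb Et.\tag{2.4}$$
2. *If $T$ is stable, then*
$$H(v,\nu)+2q\,(v\cdot\nu)^2\ge0\qquad\text{for all }v,\nu\in\mathbb R^d.\tag{2.5}$$

*Proof.* 1. For fixed $\psi$ we have $\|T\circ\psi_r-T\|_{W^{1,p}}\le C_\psi\|T\|_{W^{1,p}(B(x,r))}\to0$. So the limit in Lemma 2.5 is nonnegative for every $\psi$. For $0<s<\frac12$ take
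$$\psi(z)=z-s\,\zeta_\tau(|z|)\,(z\cdot e)\,e .$$
This map preserves each line parallel to $e$, and its derivative along that line is
$$\det D\psi=1-s\zeta_\tau-s\zeta_\tau'\,\frac{(z\cdot e)^2}{|z|}\ge\frac12 .$$
Thus $\psi$ is a diffeomorphism with $|D\psi|+|(D\psi)^{-1}|\le C/\tau$.

On $B_{1-2\tau}$ we have $D\psi=I-s\,e\otimes e$. By (2.1), the remaining shell contributes $O(\tau\log\frac1\tau)$. Letting $\tau\to0$ gives $W_x(I-s\,e\otimes e)\ge W_x(I)$. Differentiating at $s=0$ gives (2.4).

2. Take $\psi=\mathrm{id}+s\varphi$ with $\varphi\in C_c^\infty(B_1;\mathbb R^d)$. Rescaling does not change $\|D\psi-I\|_\infty$, so stability gives $\int W_x(I+sD\varphi)\ge\int W_x(I)$ for small $|s|$. Hence $\int D^2W_x(I)[D\varphi,D\varphi]\ge0$. Insert $\varphi=N^{-1}\chi(z)\sin(N\nu\cdot z)\,v$, with $\chi$ a nonzero cutoff, and let $N\to\infty$. This gives $D^2W_x(I)[v\otimes\nu,v\otimes\nu]\ge0$, which is (2.5) because $\det(I+s\,v\otimes\nu)=1+s\,v\cdot\nu$. ∎

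### 2.4 A family of test maps

Thin, steep transition layers cost little attraction energy. This observation is due to [6, Lemma 3.10 and Theorem 4.1], and we used it in proving (2.4). For upper bounds we need a version that preserves injectivity.

**Lemma 2.7.** *Let $0<\tau<\frac14$. For each closed cube $Q\subset\Omega$ of the grid of side $2\tau$, choose $\lambda_Q\in[\lambda_0,1]$, where $\lambda_0>0$. There are a smooth diffeomorphism $\psi$ of $\Omega$ and a set $E$ with $|E|\le C\tau$ such that the cubes cover $\Omega\setminus E$ and*
$$D\psi=\lambda_QI\ \text{ on }Q\setminus E,\qquad|D\psi|\le C/\tau,\qquad\det D\psi\ge\lambda_0^d,\qquad|\psi-\mathrm{id}|\le C\tau .$$

*Proof.* Let $x_Q$ be the center of $Q$. For $z\in[-1,1]^d$ put
$$\psi(x_Q+\tau z)=x_Q+\tau g(z)z,\qquad g(z)=1-(1-\lambda_Q)\prod_{i}\zeta_\tau(|z_i|),$$
and let $\psi$ be the identity outside the cubes. Since $z\cdot\nabla g\ge0$, each ray from $x_Q$ is mapped increasingly onto itself, and $\det D\psi=g^{d-1}(g+z\cdot\nabla g)\ge\lambda_0^d$. Let $E$ be the complement in $\Omega$ of the inner cubes $\{\max_i|z_i|\le1-2\tau\}$. As $\partial\Omega$ is Lipschitz, $|E|\le C\tau$. ∎

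## 3 Existence and uniqueness of minimizers in two dimensions

In this section $d=m=2$, and we identify $\mathbb R^2$ with $\mathbb C$. We call $\rho$ *flat* if $\rho=|f'|^2$ for some injective holomorphic $f:\Omega\to\mathbb C$. We denote the singular values of $DT$ by $a\ge b$, and define the deficit
$$\mathcal D[T]=\mathcal E[T]-\int_\Omega\rho\log\rho\,dx .$$

### 3.1 A sharp lower bound

A matrix acting by $Aw=\alpha w+\beta\bar w$ has singular values $|\alpha|+|\beta|$ and $\big||\alpha|-|\beta|\big|$. By Jensen's formula, the mean of $\log|Aw|$ on the circle is $\log\max\{|\alpha|,|\beta|\}$. This gives the known identity (compare [4])
$$\Phi(DT)=\log\frac{(a+b)^2}{4},\qquad(a+b)^2=\|DT\|^2+2|\det DT|.\tag{3.1}$$

Let $T$ be admissible, and let $\Omega_T$ be the set of full measure on which the area formula (A1) holds. The part of $\Omega_T$ where $\det DT=0$ has a null image. It is therefore null, because $T_\#(\rho\,dx)$ is absolutely continuous, and we remove it from $\Omega_T$. The area formula then shows that $\rho_Y(y)\mu_y$ consists of atoms of mass $\rho/(ab)$ at the preimages of $y$. Consequently we may take
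$$q=\frac{\rho}{Z\,ab},\qquad U(x)=\sum_{x'\in\Omega_T,\ T(x')=T(x)}q(x').\tag{3.2}$$

The next identity refines the comparison between repulsion and entropy in [6, Lemma 4.4].

**Lemma 3.1.** *For every admissible $T$,*
$$\mathcal D[T]=\int_\Omega\Big[\log\frac{(a+b)^2}{4ab}+(q-1-\log q)+(U-q)\Big]\rho\,dx,\tag{3.3}$$
*and each of the three terms is nonnegative.*

*Proof.* By (3.1) and (3.2), the bracket equals
$$\Phi(DT)+\log Z-\log\rho+U-1.\tag{3.4}$$
Now use (2.2). ∎

The three terms measure distortion of angles, distortion of area, and overlap.

**Theorem 3.2 (Sharp lower bound).** *The infimum of $\mathcal E$ is $\int_\Omega\rho\log\rho\,dx$. More precisely, for small $\tau>0$ there is a smooth injective map $T_\tau$ with*
$$Z[T_\tau]=1,\qquad\mathcal D[T_\tau]\le C\tau\log\tfrac1\tau,\qquad\|DT_\tau\|_{L^p}\le C\tau^{-(1-1/p)}\quad(1\le p\le\infty).$$

*Proof.* Lemma 3.1 gives $\mathcal D\ge0$. Apply Lemma 2.7 with $\lambda_Q=(\rho(x_Q)/\rho_{\max})^{1/2}$ and let $T=\rho_{\max}^{1/2}\psi$. Since $T$ is injective, $Z[T]=\int\rho^2/\det DT$.

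Outside $E$ we have $\Phi(DT)=\log\rho+O(\tau)$ and $\rho^2/\det DT=\rho+O(\tau)$. On $E$ we have $\Phi(DT)\le C\log\frac1\tau$ and $\rho^2/\det DT\le C$. Hence $Z[T]=1+O(\tau)$ and $\mathcal D[T]\le C\tau\log\frac1\tau$. The gradient bound follows from $|DT|\le C+C\tau^{-1}\mathbf 1_E$. Take $T_\tau=Z[T]^{1/2}T$. ∎

### 3.2 Rigidity of nearly optimal maps

If $Z[T]=1$ and $\mathcal D[T]=0$, then $DT\in\sqrt\rho\;O(2)$ almost everywhere. This condition alone is very flexible, because maps can fold [12]. Rigidity theorems of Reshetnyak type [11, 14] require a fixed orientation. We recover the orientation from the overlap term in (3.3).

The exact case is close in spirit to Lipschitz–volume rigidity [5, 9]. As in that setting, we use the fact that a signed count of preimages has bounded variation. Here we need a statement for sequences that are only approximately injective. Put $M=3+11\rho_{\max}$.

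**Lemma 3.3 (Compactness).** *Let $T_k$ be admissible maps with*
$$Z[T_k]=1,\qquad\mathcal D[T_k]\to0,\qquad\int_{\{|DT_k|>M\}}|DT_k|\,dx\to0 .$$
*Then $\rho$ is flat. Moreover, along a subsequence and after translations, either $T_k$ or $\overline{T_k}$ converges in measure to an injective holomorphic $f$ with $|f'|^2=\rho$.*

*Proof.* The proof has four steps.

1. *Truncation.* By (A2) there are uniformly Lipschitz maps $S_k$ with $|\{S_k\ne T_k\}|\to0$. After translating and passing to a subsequence, $S_k\to f$ uniformly for some Lipschitz $f$. By (3.3) and (3.2),
$$q_k\to1,\qquad U_k\to1,\qquad a_k\to\sqrt\rho,\qquad b_k\to\sqrt\rho\qquad\text{in measure.}\tag{3.5}$$
Let $G_k$ be the set of points of $\Omega_{T_k}$ where $S_k=T_k$, $DS_k=DT_k$, $q_k\ge\frac34$ and $U_k<\frac32$. Then $|\Omega\setminus G_k|\to0$.

By (3.2), two points of $G_k$ with the same image would have $U_k\ge\frac32$. So $S_k$ is injective on $G_k$. On this set we also have $|\det DS_k|=\rho/q_k\ge\frac23\rho_{\min}$. The area formula gives, for every Borel function $g$,
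$$\int_{G_k}|g\circ S_k|\,dx\le C\|g\|_{L^1(\mathbb R^2)}.\tag{3.6}$$

2. *Orientation.* Let $\chi_k=\operatorname{sign}\det DS_k$. Fix $\varphi\in C_c^\infty(\Omega)$ and define
$$u_k(y)=\sum_{S_k(x)=y}\varphi(x)\chi_k(x).$$
These functions are bounded in $L^1$ and supported in a fixed ball. For $X\in C_c^\infty(\mathbb R^2;\mathbb R^2)$, the area formula and the Piola identity $\operatorname{div}\operatorname{cof}DS_k=0$ give
$$\int u_k\operatorname{div}X\,dy=\int_\Omega\varphi\,(\operatorname{div}X)(S_k)\det DS_k\,dx=-\int_\Omega X(S_k)\cdot(\operatorname{cof}DS_k\,\nabla\varphi)\,dx .$$
The right side is at most $C\|X\|_\infty$ in absolute value. So $u_k$ is bounded in $BV$, and a subsequence converges in $L^1$ to some $u$. By (3.6), the right side is also bounded by
$$C\|X\|_{L^1}+C\|X\|_\infty|\Omega\setminus G_k| .$$
In the limit, $|\int u\operatorname{div}X|\le C\|X\|_{L^1}$. Thus $u$ is Lipschitz.

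Define $v_k$ like $u_k$, but summing only over $x\in G_k$. Then $\|u_k-v_k\|_{L^1}\le C|\Omega\setminus G_k|$. By injectivity, $v_k\circ S_k=\varphi\chi_k$ on $G_k$. Hence (3.6) gives
$$\int_{G_k}|\varphi\chi_k-u\circ S_k|\,dx\le C\|v_k-u\|_{L^1}\to0 .$$
So $\varphi\chi_k$ converges in $L^1(\Omega)$ to the continuous function $u\circ f$.

Apply this to cutoffs that equal $1$ on open sets exhausting $\Omega$, and take a diagonal subsequence. Then $\chi_k$ converges in $L^1$ to a continuous function with values $\pm1$. Since $\Omega$ is connected, this function is constant. After conjugating the maps if necessary, it equals $1$.

3. *Holomorphy.* On $G_k\cap\{\chi_k=1\}$ we have $|\bar\partial S_k|=\frac12(a_k-b_k)$ and $|\partial S_k|=\frac12(a_k+b_k)$. By (3.5) and the Lipschitz bound, $\bar\partial S_k\to0$ and $|\partial S_k|\to\sqrt\rho$ in $L^2$. By Weyl's lemma, $f$ is holomorphic.

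Every compactly supported Lipschitz $g$ satisfies $\|\partial g\|_{L^2}=\|\bar\partial g\|_{L^2}$. Taking $g=\varphi(S_k-f)$ shows that $\partial S_k\to f'$ in $L^2_{\rm loc}$. Therefore $|f'|^2=\rho$.

4. *Injectivity.* The density of $f_\#(\rho\,dx)$ at $y$ is the number $N(y)$ of preimages of $y$. Since $T_k\to f$ in measure, the image densities of $T_k$ converge weakly to $N$. They have $L^2$ norm one, so $\int N^2\le1=\int N$. Hence $N\le1$ almost everywhere. As $f$ is an open map, two points with the same image would give $N\ge2$ on an open set. So $f$ is injective. ∎

### 3.3 Existence and uniqueness

**Theorem 3.4.** *Let $1\le p<\infty$ and let $T\in W^{1,p}(\Omega;\mathbb R^2)$. The following are equivalent.*

1. *$T$ is a global minimizer of $\mathcal E$.*
2. *$T$ is a local minimizer in $W^{1,p}$.*
3. *Either $T$ or $\overline T$ is an injective holomorphic function $f$ with $|f'|^2=c\rho$ for a constant $c>0$.*

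*In particular, a minimizer exists if and only if $\rho$ is flat, and it is then unique up to similarities of the plane.*

*Proof.* Clearly 1 implies 2.

Assume 2. The matrix $DT(I+s\,e\otimes e)$ has singular values $(1+s)a$ and $b$. So (3.1) gives
$$2\mathbb Et=\frac{2a}{a+b},\qquad H(e,e)=-\frac{2a^2}{(a+b)^2}.\tag{3.7}$$
By (2.2) and (2.4), almost everywhere
$$U\ge q\ge\frac{2a}{a+b}\ge1 .$$
Since $\int U\rho\,dx=1$, all three inequalities are equalities, and $\mathcal D[T]=0$ by (3.3). Rescale so that $Z[T]=1$. Then $a=b=\sqrt\rho<M$, and Lemma 3.3 applied to the constant sequence $T_k=T$ gives 3.

Assume 3. Then $T$ is Lipschitz, $\rho_Y=c^{-1}\mathbf 1_{T(\Omega)}$, $Z=c^{-1}$ and $\Phi(DT)=\log(c\rho)$. So $\mathcal D[T]=0$, which gives 1.

Finally, if $f$ and $g$ are as in 3, then $f'/g'$ is holomorphic with constant modulus, hence constant. ∎

**Remark 3.5.** A flat density has harmonic logarithm. So there is no minimizer for a truncated Gaussian, or for any nonconstant density with a local maximum in $\Omega$. For the uniform density on any domain, the minimizers are exactly the similarities.

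Harmonicity is not sufficient. For $\rho\propto\exp(2\kappa x_1)$ on $(0,1)^2$ with $\kappa\ne0$, the only candidate up to similarity is $\exp(\kappa z)$. A minimizer therefore exists exactly when $|\kappa|\le2\pi$.

### 3.4 The blow-up rate of near-minimizers

Since $\mathcal E$ is scale invariant, gradient bounds require a normalization. We use $Z[T]=1$.

**Theorem 3.6 (Sharp rate).** *Suppose $\rho$ is not flat. There are $c,C,\delta_0>0$, depending only on $\Omega$ and $\rho$, such that for all $0<\delta<\delta_0$ and $1\le p\le\infty$,*
$$c\Big(\frac1\delta\log\frac1\delta\Big)^{1-\frac1p}\le\inf\big\{\|DT\|_{L^p}:\ Z[T]=1,\ \mathcal D[T]\le\delta\big\}\le C\Big(\frac1\delta\log\frac1\delta\Big)^{1-\frac1p}.$$

*Proof.* For the upper bound, use $T_\tau$ from Theorem 3.2 with $\tau=c_1\delta/\log\frac1\delta$ and $c_1$ small.

For the lower bound, Lemma 3.3 provides $\kappa>0$ such that
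$$Z[T]=1\ \text{ and }\ \mathcal D[T]\le\kappa\quad\Longrightarrow\quad\int_{\{a>M\}}a\,dx\ge\kappa .\tag{3.8}$$
Let $Z[T]=1$ and $\mathcal D[T]\le\delta\le\kappa$. Where $a>M$, the expression (3.4) is at least $\log\frac{a^2}{4\rho_{\max}}-1\ge\log a$. It is nonnegative elsewhere, so
$$\int_{\{a>M\}}\log a\,dx\le\delta/\rho_{\min}.$$

Put $\Lambda=\frac12\kappa\rho_{\min}\,\delta^{-1}\log\delta^{-1}$. For small $\delta$ we have $\Lambda\ge\max\{M,\delta^{-1}\}$. Since $a/\log a$ is increasing for $a\geq M$,
$$\int_{\{M<a\le\Lambda\}}a\,dx\le\frac{\Lambda}{\log\Lambda}\cdot\frac{\delta}{\rho_{\min}}\le\frac\kappa2 .$$
By (3.8), $\int_{\{a>\Lambda\}}a\,dx\ge\kappa/2$. It follows that $\|a\|_{L^p}\ge(\kappa/2)^{1/p}\Lambda^{1-1/p}$ for every $p\in[1,\infty]$. ∎

The proof shows that a fixed amount of total variation must concentrate on a set of vanishing measure. In this sense, every minimizing sequence for a density that is not flat tears the domain.

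### 3.5 Stable maps

Stability does not allow tearing as a competitor, so one might expect stable maps to exist for every density. There is, however, a geometric obstruction. Let $\operatorname{diam}_\rho(\Omega)$ be the diameter of $\Omega$ when a curve $\gamma$ is assigned the length $\int_\gamma\sqrt\rho\,ds$.

**Theorem 3.7.** *Every stable map satisfies, almost everywhere,*
$$\frac ab\le3+2\sqrt2,\qquad a^2\le\frac{8\rho}{Z}.$$
*Consequently no stable map exists if $\operatorname{diam}_\rho(\Omega)<(2\pi)^{-1/2}$.*

*Proof.* Let $A=DT(x)$. Choose orthonormal $v,\nu$ with $|Av|^2=ab$, which is possible because $b^2\le ab\le a^2$. Then $|A\nu|^2=a^2+b^2-ab$. The Gram determinant of $Av$ and $A\nu$ is $a^2b^2$, so $(Av\cdot A\nu)^2=ab(a-b)^2$. By (3.1),
$$F(I+s\,v\otimes\nu)=\log\tfrac14\big((a+b)^2+2s\,Av\cdot A\nu+s^2ab\big).$$
Condition (2.5) now reads $(a+b)^2\ge2(a-b)^2$. This is equivalent to $(a+b)^2\le8ab$, and to the first claim.

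With $v=\nu=e$, (2.5) and (3.7) give $q\ge a^2/(a+b)^2$. Hence
$$a^2\le q(a+b)^2\le8q\,ab=8\rho/Z.$$

It follows that $T$ is Lipschitz and that $T(\Omega)$ has diameter at most $(8/Z)^{1/2}\operatorname{diam}_\rho(\Omega)$. The Cauchy–Schwarz and isodiametric inequalities give
$$1=\Big(\int\rho_Y\,dy\Big)^2\le Z\,|T(\Omega)|\le2\pi\operatorname{diam}_\rho(\Omega)^2.\qquad∎$$

**Example 3.8.** On $\Omega=(0,1)^2$, with $\varepsilon=10^{-4}$, let
$$\rho(x)=\varepsilon+4(1-\varepsilon)\sin^2(4\pi x_1)\sin^2(4\pi x_2).$$
This density has sixteen clusters, and $\sqrt\rho\le\sqrt\varepsilon+2|\sin4\pi x_1\sin4\pi x_2|$.

To join two points, move each horizontally to the nearest vertical line of the grid of spacing $\frac14$, and then follow grid lines. Parts of the path on $\partial\Omega$ can be pushed slightly inside. The path has Euclidean length less than $3$, so
$$\operatorname{diam}_\rho(\Omega)\le3\sqrt\varepsilon+2\int_0^{1/8}2\sin(4\pi s)\,ds=0.03+\frac1\pi<\frac1{\sqrt{2\pi}}.$$
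This density therefore has no stable map. By Remark 2.4, it has no local minimizer in $W^{1,\infty}$ of class $C^1(\overline\Omega)$.

For nearly uniform densities the situation is reversed. The proof is the usual implicit function argument of nonlinear elasticity [7].

**Theorem 3.9.** *Suppose $\partial\Omega$ is smooth, $|\Omega|=1$ and $0<\gamma<1$. If $\|\rho-1\|_{C^{1,\gamma}(\overline\Omega)}$ is small enough, then $\mathcal E$ has a local minimizer in $W^{1,\infty}$ of class $C^{2,\gamma}(\overline\Omega)$.*

Such densities need not be flat, so Theorem 3.4 fails for $p=\infty$.

*Proof.* For $\det A>0$ let $V(A,r)=r\,\Phi(A)+r^2/\det A-r$. By (3.1), $V$ is smooth. Expanding in the singular values gives
$$V(I+B,1)=\tfrac12\|\operatorname{sym}B\|^2+\tfrac14(\operatorname{tr}B)^2+O(\|B\|^3).\tag{3.9}$$
Every map $S$ with $\|DS-I\|_\infty$ small is injective. For such maps,
$$\mathcal G[S]:=\int_\Omega V(DS,\rho)\,dx=\mathcal A[S]+Z[S]-1\ge\mathcal E[S],$$
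with equality when $Z[S]=1$.

1. *A critical point of $\mathcal G$.* Let $J$ be the rotation by $\pi/2$ and $n$ the outer normal. Define spaces of vector fields by
$$\mathcal X=\Big\{u\in C^{2,\gamma}(\overline\Omega):\int u=0,\ \int Du\text{ is symmetric}\Big\},$$
$$\mathcal Y=\Big\{(g,h)\in C^{0,\gamma}(\overline\Omega)\times C^{1,\gamma}(\partial\Omega):\int_\Omega g+\int_{\partial\Omega}h=0\Big\}.$$
Near $(0,0,1)\in\mathcal X\times\mathbb R\times C^{1,\gamma}$, consider the $C^1$ map into $\mathcal Y$ given by
$$(u,\kappa,\rho)\mapsto(-\operatorname{div}\Sigma,\ \Sigma n),\qquad\Sigma=V_A(I+Du,\rho)+\kappa J .$$
It vanishes at $(0,0,1)$. By (3.9) and (A4), its derivative in $u$ there maps $\mathcal X$ bijectively onto the pairs in $\mathcal Y$ that annihilate the field $Jx$. Its derivative in $\kappa$ is $(0,Jn)$, and $\int_{\partial\Omega}Jn\cdot Jx=2\ne0$. So the derivative in $(u,\kappa)$ is an isomorphism.

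The implicit function theorem gives a zero $(u,\kappa)$ that tends to $0$ as $\rho\to1$. Put $T=\mathrm{id}+u$. Then $\int\Sigma:Dv=0$ for all Lipschitz $v$. Rotation invariance gives $V_A(A,r):JA=0$, so the choice $v=JT$ yields $\kappa\int\operatorname{tr}DT=0$. Hence $\kappa=0$, and $T$ is a critical point of $\mathcal G$.

2. *Minimality.* Suppose that $|DS-I|$, $|DT-I|$ and $|\rho-1|$ are everywhere less than a small $\varepsilon$. Composing $S$ with a similarity within $O(\varepsilon)$ of the identity, we can arrange that $Z[S]=1$ and that $\int DS$ is symmetric. This does not change $\mathcal E[S]$. For $v=S-T$, Taylor's formula, (3.9) and Korn's inequality (A3) give
$$\mathcal G[S]-\mathcal G[T]\ge\frac12\int_\Omega\|\operatorname{sym}Dv\|^2-C\varepsilon\int_\Omega\|Dv\|^2\ge0,$$
provided $\varepsilon$ is small in terms of $\Omega$. Therefore $\mathcal E[S]=\mathcal G[S]\ge\mathcal G[T]\ge\mathcal E[T]$. ∎

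## 4 Nonexistence in the remaining dimensions

### 4.1 Global minimizers

For $m\ge3$ the repulsion does not detect bounded oscillations of $\rho_Y$ at small scales. This settles the rest of (P1).

**Proposition 4.1.** *If $d=m\ge3$, then $\mathcal E$ is unbounded below on smooth diffeomorphisms of $\Omega$.*

*Proof.* Fix $\lambda\in(0,1)$, and let $\psi_\tau$ be given by Lemma 2.7 with every $\lambda_Q=\lambda$. Then $\mathcal A[\psi_\tau]\le2\log\lambda+o(1)$ as $\tau\to0$.

The image densities are bounded by $\rho_{\max}\lambda^{-d}$. Pairs whose images lie within distance $r$ therefore contribute at most $C_\lambda r^{d-2}$ to $Z[\psi_\tau]$, uniformly in $\tau$. Since $\psi_\tau\to\mathrm{id}$ uniformly, it follows that $Z[\psi_\tau]\to Z[\mathrm{id}]$. Thus $\inf\mathcal E\le2\log\lambda+\log Z[\mathrm{id}]$ for every $\lambda\in(0,1)$. ∎

### 4.2 Local minimizers and stable maps

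We first show that the attraction is concave in the direction of greatest stretch.

**Lemma 4.2.** *If $m\in\{2,3\}$ and $A\ne0$, then $H(e,e)<0$.*

*Proof.* The variable $t$ has the law of $\xi_1^2/(\xi_1^2+\alpha\xi_2^2+\beta\xi_3^2)$, where $\alpha,\beta\in[0,1]$ and $\xi$ is standard Gaussian in $\mathbb R^3$. Condition on the direction of $(\xi_2,\xi_3)$. Then
$$t=\frac{R^2}{R^2+\kappa^2},\qquad R=\frac{|\xi_1|}{(\xi_2^2+\xi_3^2)^{1/2}},$$
for a constant $\kappa\in[0,1]$. The variable $R$ is independent of that direction. It has density $(1+r^2)^{-3/2}$ on $(0,\infty)$, because $|\xi_1|/|\xi|$ is uniform on $[0,1]$.

Let $h(\kappa)$ be the conditional expectation of $t-2t^2$. Then $h(0)=-1$ and $h(1)=\frac13-\frac25<0$. For $0<\kappa<1$, substituting $R=\kappa r$ gives
$$h(\kappa)=\kappa\int_0^\infty\frac{r^2(1-r^2)}{(1+r^2)^{7/2}}\,g(r)\,dr,\qquad g(r)=\Big(\frac{1+r^2}{1+\kappa^2r^2}\Big)^{3/2}.$$
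Since $g$ is increasing, $(1-r^2)g(r)\le(1-r^2)g(1)$. Hence $h(\kappa)\le\kappa g(1)h(1)<0$, and Lemma 2.2 gives the claim. ∎

**Theorem 4.3 (Nonexistence).** *Let $d\ge\max\{m,2\}$ and $(d,m)\ne(2,2)$.*

1. *If $m\le3$, there is no stable map. In particular, no $T\in C^1(\overline\Omega)$ is a local minimizer in $W^{1,\infty}$.*
2. *For every $m$ and every $1\le p<\infty$, there is no local minimizer in $W^{1,p}$.*

*Proof.* 1. Suppose $T$ is stable. We claim that $DT\ne0$ and $H(e,e)<0$ on a set of positive measure. For $m=2,3$ this holds almost everywhere, by admissibility and Lemma 4.2. For $m=1$, stability under dilations gives
$$0=\frac{d}{d\lambda}\Big|_{\lambda=1}\mathcal E[\lambda T]=2\int_\Omega\mathbb Et\;\rho\,dx-1,$$
where $t=0$ if $DT=0$. So $\mathbb Et\ge\frac12$ on a set of positive measure. On that set $t$ is not constant, and $\mathbb Et^2>(\mathbb Et)^2\ge\frac12\mathbb Et$. This proves the claim.

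Fix a point of this set at which (2.5) holds. If $m=3$, then $q=0$, and $v=\nu=e$ violates (2.5).

If $m\le2$, then $d>m$, so there is a unit vector $k$ in the kernel of $A=DT(x)$. It is orthogonal to $e$. Put
$$\nu=e+\varepsilon k,\qquad v=e-\varepsilon^{-1}k .$$
Then $v\cdot\nu=0$ and $Av=Ae$. Since $A(I+s\,v\otimes\nu)=A+s\,(Av)\otimes\nu$, we have $H(v,\nu)=H(e,\nu)$. This is negative for small $\varepsilon$, which again violates (2.5).

2. For $m\le3$, combine part 1 with Remark 2.4. For $m\ge4$ we have $q=0$, while $DT\ne0$ and $\mathbb Et>0$ almost everywhere. This contradicts (2.4). ∎

**Remark 4.4.** The proof of part 1 does not extend to all $m$. For $d=m$ and $A=I$,
$$H(e,e)=\frac{2(m-4)}{m(m+2)},$$
which is negative only for $m\le3$.

## 5 Conclusion and future work

Among dimensions $d\ge\max\{m,2\}$, the existence theorem of [6] extends only to $d=m=2$, and there only to flat densities. The answer does not change if global minimizers are replaced by local minimizers in $W^{1,p}$ with $p<\infty$. For other planar densities, the infimum can be approached only by tearing the domain, at the rate given in Theorem 3.6. When the dimension is strictly reduced to $m\le3$, every admissible map can be improved by an arbitrarily small smooth reparametrization or dilation.

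### 5.1 Future work

- **(Q1)** Which planar densities admit a stable map? Theorems 3.7 and 3.9 give a necessary condition and a sufficient one.
- **(Q2)** The lower constant in Theorem 3.6 comes from compactness. Can it be expressed through the geometry of the metric $\rho\,|dx|^2$?
- **(Q3)** Do the instabilities in Theorem 4.3 determine the scale at which gradient descent on a finite sample first forms microstructure?

## Appendix A. Standard results used in the proofs

Here $\Omega\subset\mathbb R^2$ is a bounded connected Lipschitz domain, and maps take values in $\mathbb R^2$.

**(A1) Area formula** [10]. If $T\in W^{1,1}$, then almost all of $\Omega$ is covered by countably many Borel sets, on each of which $T$ and $DT$ agree with a $C^1$ map and its derivative. If $\Omega_T$ is their union, then for Borel $g\ge0$,
$$\int_{\Omega_T}g\,|\det DT|\,dx=\int_{\mathbb R^2}\sum_{x\in\Omega_T,\ T(x)=y}g(x)\,dy .$$

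**(A2) Lipschitz truncation** [11, Proposition A.1]. For $T\in W^{1,1}$ and $M>0$, there is a Lipschitz map $S$ with
$$\|DS\|_\infty\le C_\Omega M,\qquad|\{S\ne T\}|\le\frac{C_\Omega}{M}\int_{\{|DT|>M\}}|DT|\,dx .$$

**(A3) Korn's inequality** [7]. If $v\in W^{1,2}$ and $\int_\Omega Dv$ is symmetric, then $\|Dv\|_{L^2}\le C_\Omega\|\operatorname{sym}Dv\|_{L^2}$.

**(A4) The linear traction problem** [1, 7]. Let $\partial\Omega$ be smooth and put $LB=\operatorname{sym}B+\frac12(\operatorname{tr}B)I$. For $g\in C^{0,\gamma}(\overline\Omega)$ and $h\in C^{1,\gamma}(\partial\Omega)$, the problem
$$-\operatorname{div}(L\,Du)=g\ \text{ in }\Omega,\qquad(L\,Du)\,n=h\ \text{ on }\partial\Omega$$
has a solution in $C^{2,\gamma}(\overline\Omega)$ if and only if $\int_\Omega g\cdot v+\int_{\partial\Omega}h\cdot v=0$ for all fields $v=c+\kappa Jx$ with $c\in\mathbb R^2$ and $\kappa\in\mathbb R$. The solution is unique up to adding such a field.
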